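# Semidefinite Relax-and-Cut without Eigenvectors or Working Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized method for semidefinite programs of order $m$ with unit trace and data of norm at most one. The $n$ constraints are accessed only through a separation oracle, which may report any $\varepsilon$-violated constraint. The method multiplies each column of a low-rank factor by $I+zh$, where $h$ is the newest cut, and then discards the cut. It uses no eigenvectors, multipliers or working set. With complex stepsizes $z$ on a semicircle, it finds an $\varepsilon$-solution of any feasible problem, with high probability, in $O(\varepsilon^{-2}\log m)$ oracle calls at rank $O(\varepsilon^{-2}\log(mn/\varepsilon))$. With a common small real stepsize, the iteration can fail at every rank. For exponentially many constraints, a variant that hides some random vectors from the oracle needs only rank $\varepsilon^{-2}\sqrt{\log n}$, up to factors polylogarithmic in $m$, $1/\varepsilon$ and $\log n$. The number of calls is optimal up to logarithmic factors, and so is this rank for fixed small $\varepsilon$ and $\log n\le m^2$.

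**Keywords** Semidefinite programming · Relax-and-cut · Low-rank factorization · Separation oracles · Oracle complexity

**Mathematics Subject Classification** 90C22 · 65K05 · 90C60

## 1 Introduction

We study the semidefinite program (SDP)

$$\psi_*:=\max\{\langle c,x\rangle:\ \langle a_i,x\rangle\le b_i,\ i=1,\dots,n,\ x\in\Sigma^m\},\tag{1.1}$$

where $\Sigma^m$ is the set of real positive semidefinite $m\times m$ matrices of unit trace. We assume that (1.1) is feasible, that the symmetric matrices $c,a_i$ have spectral norm at most 1, and that $|b_i|\le1$. Any SDP with fixed trace can be scaled to this form, with a corresponding change of tolerances. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point $x\in\Sigma^m$ with $\langle c,x\rangle\ge\psi_*-\varepsilon$ and $\langle a_i,x\rangle\le b_i+\varepsilon$ for all $i$.

The constraints may be too numerous to list. Given $x\in\Sigma^m$, a *separation oracle* returns some constraint with $\langle a_i,x\rangle>b_i+\varepsilon$, or *accepts* $x$ if there is none. We have no control over its choice. The constraint is delivered as the number $b_i$ and a routine for products $a_iv$, which need only be available until the next call.

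Relax-and-cut methods dualize the reported constraints. They include Helmberg's cutting-plane spectral bundle method [12] and the dynamic bundle method of Belloni and Sagastizábal [3]. Two of their main costs are the *working set* of dualized constraints and the eigenvector needed for each evaluation of the dual function. Kiwiel [13, Sects. 7 and 8.3] reduced both. His method admits a new constraint only when a sufficient violation is detected, and it tolerates eigenvectors of unknown accuracy. Its guarantees are asymptotic. This raises the question of how small the working set, and how crude the eigenvalue computation, can be.

Matrix multiplicative weights, as used by Arora and Kale [2], needs $O(\varepsilon^{-2}\log m)$ oracle calls. Its query is the normalized exponential of the sum of all previous cuts, so those cuts, or their $m\times m$ sum, must be kept. A random sketch of the exponential has about $\varepsilon^{-2}\log n$ columns, and each column requires a Lanczos-type computation with this sum. The constant-rank sketches of [1,7] also use the sum, and they require the cut to be chosen without seeing the current sketch. The low-storage method of [21] keeps $n$ multipliers and computes approximate eigenvectors.

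Eigenvalue computations can be avoided by updating a factor of $x$, following Burer and Monteiro [6], but convexity is then lost. General guarantees for this approach require rank about $\sqrt{2n}$ and generic or perturbed data [5,8]. Approximation guarantees at lower rank are known for special constraints [15].

We show that both the working set and the eigenvalue computation can be dispensed with. Write the newest cut as $\langle h,\cdot\rangle\ge0$. Each column $v_j$ of a complex factor is updated by

$$v_j:=v_j+z_jhv_j,\tag{1.2}$$

and $h$ is then forgotten. The stepsizes $z_j$ are fixed *complex* numbers on a small semicircle in the right half-plane. In exact arithmetic, and for a fixed failure probability, our results are as follows.

- Iteration (1.2), started at random, finds an $\varepsilon$-solution in $O(\varepsilon^{-2}\log 2m)$ calls with $O(\varepsilon^{-2}\log(2mn/\varepsilon))$ columns (Theorem 5.1(1)). No genericity or constraint qualification is needed. With a common small real stepsize, the iteration can be trapped forever, whatever the number of columns (Proposition 3.2).
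- When $n$ is exponential, the preceding rank may exceed $m$. A variant, some of whose vectors are hidden from the oracle, makes $O(\varepsilon^{-2}L)$ calls and stores $O(\varepsilon^{-2}L^{3/2}\sqrt{\log(2n/\varepsilon)})$ vectors, where $L$ is logarithmic in $m$, $1/\varepsilon$ and $\log n$ (Theorem 5.1(2)). For example, at fixed $\varepsilon$, a family of $2^m$ dense constraints needs storage $m^{3/2}$ up to logarithmic factors.
- For $m\ge2\varepsilon^{-2}$, the first bound on calls is optimal within a factor $O(\log(2/\varepsilon))$. For fixed small $\varepsilon$ and $\log n\le m^2$, the factor $\sqrt{\log n}$ in rank and storage is necessary (Propositions 6.1 and 6.2).

We do not claim that the storage, or the total number of matrix-vector products, is optimal in $\varepsilon$. When all constraints can be evaluated explicitly, fewer products suffice [7].

The use of complex stepsizes was suggested by the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [20], and by its half-disc form due to Garg, Lee, Song and Srivastava [10]. Our Lemma 2.1 adapts their interpolation argument to linear factors. Such inequalities concern a fixed sequence of matrices, whereas our oracle sees the factor and can steer it. Most of our analysis deals with this difficulty. For it we borrow two devices from robust streaming [4]: a union bound over computation paths, and private random copies that are used one at a time. Combining deflation with sampling follows the idea of Hutch++ [16].

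Sect. 2 derives the growth estimates and states the basic method, whose convergence is treated in Sect. 3. Sect. 4 develops the variant for exponentially many cuts. Both are applied to (1.1) in Sect. 5. Lower bounds are given in Sect. 6, and a consequence for online eigenvector computation in Sect. 7.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, and ${}^*$ for the conjugate transpose. Further, $\langle x,y\rangle:=\operatorname{tr}xy$ and $\log_+:=\max\{\log,0\}$. If $g$ is uniform on the unit sphere of $\mathbb C^m$ and $u$ is a fixed unit vector, then for $0<s<1$,

$$\Pr\{|u^*g|<s\}=1-(1-s^2)^{m-1}\le ms^2.\tag{1.3}$$

## 2 The complex-step method

Until Sect. 5 we use a homogeneous setting. Let $\mathcal H$ be a fixed set of at most $N$ real symmetric $m\times m$ matrices of norm at most 1, where $N\ge2$. At iteration $k$, a *cut oracle* receives $x^k\in\Sigma^m$ and returns

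$$h_k\in\mathcal H\quad\text{with}\quad\langle h_k,x^k\rangle\le0.\tag{2.1}$$

Our aim is to choose $x^1,\dots,x^T$ so that

$$\lambda:=\lambda_{\max}(h_1+\dots+h_T)$$

is small relative to $T$. Then no point of $\Sigma^m$ satisfies all $T$ cuts with a margin larger than $\lambda/T$.

### 2.1 A growth estimate

Fix a radius $\eta\in(0,1)$ and put

$$B(z):=(I+zh_T)\cdots(I+zh_1),\qquad K:=\eta^2T,\qquad\sigma:=\eta T.$$

The next two lemmas hold for arbitrary symmetric $h_k$ of norm at most 1.

**Lemma 2.1** *We have*

$$\frac{\pi\eta}{4}\lambda\le\frac K6+\frac12\int_{-\pi/2}^{\pi/2}\log\|B(\eta e^{\mathrm i\alpha})\|\cos\alpha\,d\alpha.\tag{2.2}$$

*Proof* Since $B(z)$ is invertible for $|z|<1$, the function

$$\omega(z):=\log\|B(z)\|+\tfrac T2\operatorname{Re}z^2$$

is continuous and subharmonic there. For real $y$ we have $\|I+\mathrm iyh_k\|^2\le1+y^2\le e^{y^2}$, and hence $\omega(\mathrm iy)\le0$.

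On the circle $|z|=\eta$, take the function that equals $\omega$ on the right half and is odd under $z\mapsto-\bar z$. Its Poisson integral $u$ is bounded, vanishes on the vertical diameter, and tends to $\omega$ at each point of the open right semicircle. The maximum principle for subharmonic functions bounded above allows finitely many exceptional boundary points [19, Sect. 3.6]. Hence $\omega\le u$ on the right half-disc.

As $s\downarrow0$, we have $B(s)=I+s\sum_kh_k+O(s^2)$, so that $\omega(s)=s\lambda+O(s^2)$. The Fourier expansion of $u$ gives

$$u(s)=\frac{2s}{\pi\eta}\int_{-\pi/2}^{\pi/2}\omega(\eta e^{\mathrm i\alpha})\cos\alpha\,d\alpha+O(s^2).$$

Compare the first-order terms and use $\int_{-\pi/2}^{\pi/2}\cos2\alpha\cos\alpha\,d\alpha=2/3$. □

### 2.2 Choosing finitely many stepsizes

For an integer $R\ge1$ and $j=1,\dots,R$, let

$$\theta_j:=(j-\tfrac12)\pi/R,\qquad\alpha_j:=\tfrac\pi2\cos\theta_j,\qquad z_j:=\eta e^{\mathrm i\alpha_j}.\tag{2.3}$$

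Although $B$ has degree $T$, on the semicircle it is close to a polynomial of degree $O(\sigma)$. This lets us discretize (2.2).

**Lemma 2.2** *Suppose $\sigma\ge1$.*

(1) *If $R\ge36\sigma$, then*

$$\frac{\pi\eta}4\lambda\le\frac K6+\log\Big(2+2\max_j\|B(z_j)\|\Big).\tag{2.4}$$

(2) *If $2\sigma\ge\log4m$, then for any $R$,*

$$\frac{\pi\eta}4\lambda\le\frac K6+1+3\Big[\frac1R\sum_{j=1}^R\log_+\|B(z_j)\|+\frac12\log4m+\frac{36\sigma^2}R\Big].\tag{2.5}$$

*Proof* The function $F(\theta):=B(\eta\exp(\frac{\mathrm i\pi}2\cos\theta))$ is entire, even and $2\pi$-periodic. For $|\operatorname{Im}\theta|\le1$, the argument of $B$ has modulus at most $\eta\exp(\frac\pi2\sinh1)<7\eta$, so $\|F(\theta)\|\le e^{7\sigma}$. Shifting the contour shows that the $l$th Fourier coefficient of $F$ has norm at most $e^{7\sigma-|l|}$. Let $p$ be the Fourier sum of degree $D:=\lceil7\sigma\rceil+1\le9\sigma$. Then $p$ is even, and for real $\theta$,

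$$\|F(\theta)-p(\theta)\|\le2e^{7\sigma-D}/(e-1)\le\tfrac12.\tag{2.6}$$

(1) Bernstein's inequality, applied to $u^*pv$ for unit vectors $u,v$, gives $\sup\|p'\|\le D\sup\|p\|$. Each point of $[0,\pi]$ lies within $\pi/(2R)$ of some $\theta_j$, and $\pi D/(2R)<1/2$. Therefore $\sup\|p\|\le2\max_j\|p(\theta_j)\|$. By (2.6), $\sup\|F\|\le2+2\max_j\|B(z_j)\|$. Insert this in (2.2).

(2) Let $\varphi:=\frac12\log(1+|p|^2)\ge0$. From (2.6), $|p|^2\le m\|p\|^2$ and $\|F\|\le e^\sigma$ on the real line, we get

$$\log\|F\|-1\le\varphi\le\log_+\|F\|+\tfrac12\log4m\le2\sigma.\tag{2.7}$$

Since $1+|p|^2$ is a real polynomial of degree at most $2D$ in $\cos\theta$, the function $\varphi$ has at most $2D$ monotone pieces on $[0,\pi]$. Its total variation is thus at most $2D\cdot2\sigma\le36\sigma^2$, and consequently

$$\frac1\pi\int_0^\pi\varphi\,d\theta\le\frac1R\sum_j\varphi(\theta_j)+\frac{36\sigma^2}R.$$

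Substituting $\alpha=\frac\pi2\cos\theta$ and using $\varphi\ge0$, we see that the last term of (2.2) is at most $1+\frac\pi4\int_0^\pi\varphi\,d\theta$. Now (2.5) follows from (2.7) and $\pi^2/4<3$. □

### 2.3 The method

Let $M:=mR$. Partition any complex matrix $V$ with $M$ rows into blocks $V_1,\dots,V_R$ of $m$ rows, and define

$$S(h):=\operatorname{diag}(I+z_1h,\dots,I+z_Rh),\qquad q(V):=\sum_{j=1}^R\cos\alpha_j\operatorname{Re}(V_jV_j^*).\tag{2.8}$$

Since $\cos\alpha_j>0$, the matrix $q(V)$ is positive semidefinite, and it is nonzero if $V\ne0$. The real and imaginary parts of the blocks, suitably scaled, form a real factor of $q(V)$. For $\|h\|\le1$, expanding the square yields

$$|S(h)V|^2\le(1+\eta^2)|V|^2+2\eta\langle h,q(V)\rangle.\tag{2.9}$$

**Algorithm 2.3** (complex-step method)

**Step 0** (*Start*). Draw independent uniform unit vectors $g_1,\dots,g_R\in\mathbb C^m$, and stack them into $v\in\mathbb C^M$. Set $k:=1$.

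**Step 1** (*Oracle call*). Submit $x^k:=q(v)/\operatorname{tr}q(v)$, in factored form, and obtain $h_k$ satisfying (2.1).

**Step 2** (*Update*). Set $v:=S(h_k)v$ and discard $h_k$.

**Step 3** (*Loop*). Stop if $k=T$. Otherwise set $k:=k+1$ and return to Step 1.

**Remark 2.4** (1) Step 2 is iteration (1.2). It takes one product with $h_k$ for each of the $R$ blocks.

(2) If $h_k$ is sparse, only the coordinates in its support change.

## 3 Convergence

### 3.1 Complex stepsizes

By (2.9), the vector $v$ grows slowly. By Lemma 2.2, the matrices $B(z_j)$ grow quickly if $\lambda$ is large. Both can happen only if the expanding directions are nearly orthogonal to the starting vectors. The oracle has too few choices to arrange this.

**Theorem 3.1** *Let $\eta\in(0,\frac12]$, $\beta\in(0,1)$, $T:=\lceil\eta^{-2}\log4m\rceil$ and*

$$R\ge\eta^{-2}\big(\log(N/\beta)+72\log4m\big).$$

*With probability at least $1-\beta$ over Step 0, Algorithm 2.3 yields $\lambda\le13\eta T$ for every cut oracle, even one that knows the starting vectors.*

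*Proof* Fix a sequence in $\mathcal H^T$. Let $u_j$ be a leading right singular vector of $B(z_j)$, and let $\xi_j:=|u_j^*g_j|\le1$. These variables are independent, and (1.3) gives

$$\mathrm E\,\xi_j^{-1}\le\int_0^\infty\min\{1,m/t^2\}\,dt=2\sqrt m.$$

Apply Markov's inequality to $\prod_j\xi_j^{-1}$ and take a union bound. With probability at least $1-\beta$, *all* sequences in $\mathcal H^T$ satisfy

$$\frac1R\sum_j\log\frac1{\xi_j}\le\frac12\log4m+\frac{T\log(N/\beta)}R.\tag{3.1}$$

Assume this event, and consider the sequence returned by the oracle. By (2.1) and (2.9), the final blocks $v_j=B(z_j)g_j$ satisfy $\sum_j|v_j|^2\le e^KR$. Since $\|B(z_j)\|\le|v_j|/\xi_j$, we have

$$\log_+\|B(z_j)\|\le\tfrac12\log(1+|v_j|^2)+\log(1/\xi_j).$$

By concavity, the first term on the right has average at most $\frac12\log(1+e^K)\le(K+1)/2$.

Our choice of $T$ gives $\log4m\le K\le2\log4m$, $\sigma\ge2K$ and $\sigma^2=TK$. Thus Lemma 2.2(2) applies, and $(T\log(N/\beta)+36\sigma^2)/R\le K$. Together with (3.1), this gives

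$$\frac{\pi\eta}4\lambda\le\frac K6+1+3\Big[\frac{K+1}2+K+K\Big]\le10K,$$

where we used $K\ge\log4$. Hence $\lambda\le40\eta T/\pi\le13\eta T$. □

### 3.2 Real stepsizes

The imaginary parts in (2.3) cannot simply be dropped.

**Proposition 3.2** *Suppose Algorithm 2.3 uses $\alpha_j:=0$ for all $j$ and is run indefinitely. There are absolute constants $\delta,\eta_0>0$ and $m_0$ with the following property. For $m\ge m_0$, there is a set $\mathcal H$ of four matrices with $\langle h,e_1e_1^T\rangle=\delta$ for all $h\in\mathcal H$. For each $\eta\le\eta_0$ and each $R$, some periodic sequence of these cuts has $\langle h_k,x^k\rangle\le-\delta/2$ for all $k$, with probability at least $0.9$.*

*Proof* Let $X:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $E:=\operatorname{diag}(0,1)$ and $(p_1,\dots,p_4):=(X,E,-X,-E)$. Take $t_1=t_3=1$ and $e^{t_2}=\coth^21$. The $(1,1)$ entry of $e^{-X}e^{t_2E}e^X$ is $\cosh^21-e^{t_2}\sinh^21=0$. Hence the trace and determinant of

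$$\Pi:=e^{-t_4E}e^{-X}e^{t_2E}e^X$$

tend to 0 as $t_4\to\infty$. Fix $t_4>0$ so that $\Pi$ has spectral radius below $1/2$, and fix a norm on $\mathbb C^2$ in which $\Pi$ has operator norm below $1/2$.

For $\delta\le1/2$, define the cuts $h^{(i)}:=\operatorname{diag}(\frac12p_i+\delta I_2,-\delta I_{m-2})$. One period uses $h^{(i)}$ exactly $\lceil2t_i/\eta\rceil$ times, for $i=1,\dots,4$ in turn. As $\eta,\delta\to0$, the action of a period on the first two coordinates tends to $\Pi$. Its action on the others is a scalar tending to 1. Fix $\delta$ and $\eta_0$ so that, for $\eta\le\eta_0$, the first action has norm at most $1/2$ and the scalar is at least $1/2$.

Within a period, the stepsizes have a bounded sum, so norms change by bounded factors. Therefore $\mu_k:=x^k_{11}+x^k_{22}$ satisfies $\mu_k/(1-\mu_k)\le C\mu_1/(1-\mu_1)$ for an absolute constant $C$. Since $\mathrm E\mu_1=2/m$, we have $\mu_1\le20/m$ with probability at least $0.9$. For large $m$ this implies $\mu_k\le\delta/4$ for all $k$. Then $\langle h_k,x^k\rangle\le\mu_k-\delta(1-\mu_k)\le-\delta/2$. □

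## 4 Exponentially many cuts

We now replace $\log N$ by its square root. We let the oracle hide an expanding direction from the visible columns, but detect this with a private vector and add the direction to the factor. Hiding $d$ directions from $d$ columns amounts to $d^2$ independent coincidences. Hence $d^2\approx T\log N$ will suffice.

In this section the cut oracle may use all past and present query factors and its own randomness. It sees nothing else.

### 4.1 The method with capture

For $\eta\in(0,\frac12]$, $\beta\in(0,1)$ and $\Lambda\ge1$, let

$$T:=\lceil\Lambda/\eta^2\rceil,\qquad R:=\lceil36\sigma\rceil,\qquad d:=\big\lceil\sqrt{T\log(N/\beta)}\big\rceil,\tag{4.1}$$

$$\Phi:=2e^KMd/\beta,\qquad\tau:=\sqrt{3\Phi},\qquad\kappa:=\sqrt{MdT/\beta}.\tag{4.2}$$

We choose $\Lambda$ so that

$$28(MdT/\beta)^2\le e^\Lambda.\tag{4.3}$$

The left side is polynomially bounded in $m$, $\Lambda$, $1/\eta$, $1/\beta$ and $\log2N$. Thus $\Lambda:=C\log(m\log(2N)/(\eta\beta))$ works for a sufficiently large absolute constant $C$.

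**Algorithm 4.1** (complex-step method with capture)

**Step 0** (*Start*). Draw $G\in\mathbb C^{M\times d}$ with independent standard complex Gaussian entries. Independently, draw uniform unit vectors $g_1,\dots,g_d\in\mathbb C^M$. Set $V:=G$, and set the *private vectors* $w_i:=g_i$. Let $Y$ have no columns. Set $k:=l:=1$.

**Step 1** (*Oracle call*). Submit $x^k:=q([V,Y])/\operatorname{tr}q([V,Y])$ and obtain $h_k$ satisfying (2.1).

**Step 2** (*Update*). Multiply $V$, $Y$ and $w_l,\dots,w_d$ on the left by $S(h_k)$. Discard $h_k$.

**Step 3** (*Test*). If $|w_l|\le\tau$, go to Step 5.

**Step 4** (*Capture*). Append $y:=w_l/|w_l|$ to $Y$. Multiply $V$ and $w_{l+1},\dots,w_d$ on the left by $I-yy^*$. If $l=d$, stop with failure. Otherwise set $l:=l+1$ and return to Step 3.

**Step 5** (*Loop*). Stop if $k=T$. Otherwise set $k:=k+1$ and return to Step 1.

At most $2dR$ vectors of $\mathbb C^m$ are carried between steps. All captures together cost $O(Md^2)$ operations.

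For the analysis only, we introduce an $M\times M$ matrix $Q$. Initially $Q=I$. It is multiplied on the left by $S(h_k)$ at Step 2 and by $I-yy^*$ at Step 4. Thus $V=QG$ and $w_i=Qg_i$ for $i\ge l$. At the $l$th capture, before the projection, define $f_l:=Q^*y$.

**Lemma 4.2** (1) *The matrices $Q$ and vectors $f_l$ are determined by $g_1,\dots,g_d$ and the sequence of cuts.*

(2) *At the end of iteration $k$, we have $S(h_k)\cdots S(h_1)=Q+\sum_iy_if_i^*$, where the $y_i$ are the current columns of $Y$.*

(3) *We have $f_l^*g_l>\tau$, and $f_i^*g_l=0$ for $i>l$.*

(4) *If $|G|^2\le Md/\beta$, then $|V|^2+|Y|^2\le\Phi$ throughout the run, and $|G^*f_l|^2\le\Phi$ at each capture.*

*Proof* (1) The tests and projections depend only on the vectors $Qg_l$.

(2) Step 2 multiplies both sides by $S(h_k)$. Step 4 subtracts $yf_l^*$ from $Q$ and adds it to the sum.

(3) At the $l$th capture, $f_l^*g_l=y^*w_l=|w_l|>\tau$. After the projection $Qg_l=0$, and later left multiplications preserve this equality.

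(4) By (2.1) and (2.9), Step 2 multiplies $|V|^2+|Y|^2$ by at most $1+\eta^2$. Each capture adds at most 1. Hence this quantity never exceeds $e^K(|G|^2+d)\le\Phi$. Finally, $f_l^*G=y^*V$ at a capture. □

### 4.2 Bounding the number of captures

**Lemma 4.3** *The probability that $|G|^2\le Md/\beta$ and Algorithm 4.1 fails is at most $\beta$.*

*Proof* Fix $g_1,\dots,g_d$ and a sequence in $\mathcal H^T$. By Lemma 4.2(1), these determine whether $d$ captures occur. If they do, they also determine $f_1,\dots,f_d$, without reference to $G$.

By Lemma 4.2(3) and $|g_l|=1$, the vector $f_l$ has distance greater than $\tau$ from the span of $f_{l+1},\dots,f_d$. Condition on $G^*f_{l+1},\dots,G^*f_d$. The $d$ coordinates of $G^*f_l$ are then independent complex Gaussian variables, with densities at most $1/(\pi\tau^2)$. Each has squared modulus at most $\Phi$ with probability at most $\Phi/\tau^2=1/3$. Applying this for $l=d,\dots,1$ gives

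$$\Pr\{|G^*f_l|^2\le\Phi\text{ for all }l\}\le3^{-d^2}.$$

By Lemma 4.2(4), failure with $|G|^2\le Md/\beta$ implies this event for the sequence actually returned, extended arbitrarily to length $T$. A union bound gives probability at most $N^T3^{-d^2}\le\beta$. □

### 4.3 Reliability of the test

**Lemma 4.4** *With probability at least $1-\beta$, we have $\|Q\|\le\kappa\tau$ whenever Step 3 finds $|w_l|\le\tau$.*

*Proof* Fix $l$ and the oracle's randomness. Consider an auxiliary run in which all tests are declared passed once the index has reached $l$. Its queries and cuts do not depend on $g_l$. Hence its matrices $Q$ at the ends of the $T$ iterations are independent of $g_l$. Apply (1.3) in $\mathbb C^M$ to their leading right singular vectors. Except with probability $TM/\kappa^2=\beta/d$, all these matrices satisfy $|Qg_l|\ge\|Q\|/\kappa$.

The true run agrees with the auxiliary run until the $l$th capture. So whenever $w_l$ passes the test, $Q$ is one of these matrices, and $\|Q\|\le\kappa|w_l|\le\kappa\tau$. Sum the exceptional probabilities over $l$. □

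### 4.4 The overall estimate

**Theorem 4.5** *Under (4.1)–(4.3), suppose the oracle sees only the query factors. With probability at least $1-3\beta$, Algorithm 4.1 completes $T$ iterations without failure and yields $\lambda\le3\eta T$.*

*Proof* By Markov's inequality, $|G|^2\le Md/\beta$ except with probability $\beta$. Assume this bound, together with the absence of failure and the conclusion of Lemma 4.4. By Lemmas 4.3 and 4.4, all three hold with probability at least $1-3\beta$.

We have $\|Q\|\le\kappa\tau$ initially and at the end of each iteration. Step 2 increases this norm by a factor of at most $1+\eta$, and projections do not increase it. Hence $|f_l|\le2\kappa\tau$ for every capture. Lemma 4.2(2) and (4) now give

$$\max_j\|B(z_j)\|=\|S(h_T)\cdots S(h_1)\|\le\kappa\tau+2\kappa\tau\sqrt{d\Phi}\le6\kappa\sqrt d\,\Phi.$$

Using (4.2), (4.3) and $\Lambda\le K$, we obtain

$$2+2\max_j\|B(z_j)\|\le28e^K(MdT/\beta)^2\le e^{2K}.$$

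Lemma 2.2(1) yields $\pi\eta\lambda/4\le13K/6$, and therefore $\lambda\le3\eta T$. □

## 5 Solving the semidefinite program

We build a cut oracle from the separation oracle. Given $x^k$, there are two cases.

- If constraint $i$ is reported, return $h_k:=((b_i+\varepsilon)I-a_i)/3$.
- If $x^k$ is accepted, round $\langle c,x^k\rangle$ up to a multiple $\gamma_k$ of $\varepsilon/2$, and return $h_k:=(c-\gamma_kI)/3$.

In both cases $\|h_k\|\le1$ and (2.1) holds. The possible cuts form a set of size $N\le n+4/\varepsilon+2$. We take $\eta:=\varepsilon/80$, keep a factor of the best accepted point, and output it after $T$ iterations.

**Theorem 5.1** *Suppose (1.1) is feasible and normalized as in Sect. 1. Let $\varepsilon\in(0,1]$ and $\beta\in(0,\frac12]$. Each of the following methods returns an $\varepsilon$-solution with probability at least $1-\beta$.*

(1) *Algorithm 2.3, for any separation oracle, with*

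$$T=O(\varepsilon^{-2}\log2m),\qquad r=O\big(\varepsilon^{-2}\log(2mn/(\varepsilon\beta))\big).$$

(2) *Algorithm 4.1, for any separation oracle that sees only the queries, with*

$$T=O(\varepsilon^{-2}L),\qquad r=O\Big(\varepsilon^{-2}L^{3/2}\sqrt{\log(2n/(\varepsilon\beta))}\Big),\qquad L:=\log\frac{2m\log4n}{\varepsilon\beta}.$$

*Each method makes at most $T$ separation calls and stores $O(mr)$ numbers. Its queries and output have rank $O(r)$. Each iteration takes $O(r)$ products with either $c$ or the constraint just reported. That constraint is not retained.*

*Proof* Use Theorem 3.1, or Theorem 4.5 with $\beta/3$ in place of $\beta$. With probability at least $1-\beta$, we have $\lambda\le13\eta T<\varepsilon T/6$.

Let $x_*$ solve (1.1), and suppose no accepted point has value at least $\psi_*-\varepsilon$. A constraint cut has $\langle h_k,x_*\rangle\ge\varepsilon/3$. An objective cut has $\gamma_k<\psi_*-\varepsilon/2$, and so $\langle h_k,x_*\rangle\ge\varepsilon/6$. Summing gives $\lambda\ge\varepsilon T/6$, a contradiction.

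The resource bounds follow by taking $r=R$ for Algorithm 2.3 and $r=dR$ for Algorithm 4.1. □

**Remark 5.2** (1) Apart from the products, an iteration costs $O(mr)$ operations. For Algorithm 4.1 there is a further total of $O(mrd)$ for captures.

(2) No Slater point or dual solution is used.

(3) The proof also covers heuristic separation, as discussed in [13, Rem. 7.2]. If the oracle sometimes overlooks violated constraints, the method still returns an accepted point of value at least $\psi_*-\varepsilon$.

## 6 Lower bounds

The following bounds apply to randomized methods. The first is a hidden-sign argument of classical type (cf. [17]).

**Proposition 6.1** *Let $\varepsilon\le1/2$ and $m\ge2\varepsilon^{-2}$. A method that finds an $\varepsilon$-solution with probability at least $1/2$, for every instance of order $m$ and every separation oracle, needs $\Omega(\varepsilon^{-2}\log m/\log(2/\varepsilon))$ calls in the worst case.*

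*Proof* Let $\nu$ be the largest power of two below $\varepsilon^{-2}$, and let $\chi_1,\dots,\chi_\nu$ be the rows of a Hadamard matrix. For any signs $s_i$, the vector $w:=\nu^{-3/2}\sum_is_i\chi_i$ has $\ell_1$-norm at most 1 and satisfies $s_i\chi_i^Tw=\nu^{-1/2}$. Write $w=w^+-w^-$, where $(w^+,w^-)$ is a probability vector of length $2\nu$. Under this distribution, each function $s_i(\chi_i,-\chi_i)$ has mean $\nu^{-1/2}$.

Take a product of $\lfloor\log m/\log2\nu\rfloor$ such probability spaces, and pad with zeros to dimension $m$. We obtain $n:=\nu\lfloor\log m/\log2\nu\rfloor$ diagonal matrices $D_i$ of norm 1 for which the system

$$s_i\langle D_i,x\rangle\ge\nu^{-1/2},\qquad i=1,\dots,n,\qquad x\in\Sigma^m,$$

is feasible for all signs $s_i$. Let $c=0$ and draw the signs independently and uniformly.

The oracle scans the constraints in order and reports the first one violated by more than $\varepsilon$. Reveal to the method every sign that has been scanned. Since $\nu^{-1/2}>\varepsilon$, each unrevealed sign stops the scan with conditional probability at least $1/2$. A call therefore reveals at most two new signs in expectation.

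Regard the output as one more call. Success requires this call to scan all $n$ signs. Thus a method with $t$ calls must satisfy $n/2\le2(t+1)$. □

**Proposition 6.2** *Let $\varepsilon\le1/200$, $m\ge4$, $n\ge5$ and*

$$k:=\min\{\lfloor m/2\rfloor,\lfloor\sqrt{\log_5n}\rfloor\}.$$

*There is a distribution on feasible instances with at most $n$ constraints such that:*

(1) *every $\varepsilon$-solution has rank at least $k/2$;*

(2) *a method that succeeds with probability at least $1/2$, and whose output is decoded from its final memory without further access to the constraints, needs $\Omega(mk)-1$ bits.*

*Proof* Let $P$ be the projector onto a uniformly random $k$-dimensional subspace. The set $\{a=a^T=PaP:\|a\|\le1\}$ has a $\frac12$-net in spectral norm with at most $5^{k^2}\le n$ elements. Take $c=0$, and impose $\langle a,x\rangle\le\operatorname{tr}a/k$ for each $a$ in this net. The point $P/k$ is feasible.

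If $x$ is an $\varepsilon$-solution, then $\Delta:=PxP-P/k$ satisfies $\|\Delta\|_1\le\varepsilon+\|\Delta\|_1/2$. Hence $\|\Delta\|_1\le2\varepsilon$. It follows that $PxP$ has rank at least $(1-2\varepsilon)k$, which proves (1). Moreover,

$$\langle P,x\rangle\ge1-2\varepsilon,\qquad\|x-PxP\|_1\le2|(I-P)x^{1/2}|\le2\sqrt{2\varepsilon}.$$

Consequently, if the same $x$ solves the instances for $P$ and $P_0$, then

$$\langle P,P_0\rangle/k\ge1-4\varepsilon-2\sqrt{2\varepsilon}\ge3/4.$$

Fix $P_0$, and write $P=OP_0O^T$ with $O$ uniform on $SO(m)$. The function $\langle P,P_0\rangle=|P_0OP_0|^2$ has mean $k^2/m\le k/2$ and is $2\sqrt k$-Lipschitz in Frobenius norm. A $\rho$-Lipschitz function on $SO(m)$ exceeds its mean by $t$ with probability at most $\exp(-c_0mt^2/\rho^2)$, for an absolute constant $c_0>0$ [14, Chap. 5]. Thus any fixed $x$ solves the random instance with probability at most $\exp(-c_0mk/64)$.

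For each value of its random seed, a method with $b$ bits has at most $2^b$ possible outputs. Hence $2^b\exp(-c_0mk/64)\ge1/2$, which proves (2). □

**Remark 6.3** Fix $\varepsilon\le1/200$ and $\beta$, and let $\log n\le m^2$. Theorem 5.1(2) then gives rank $O(\sqrt{\log n}\,\log^{3/2}m)$, while rank $\Omega(\sqrt{\log n})$ can be necessary. The storage bounds are the corresponding multiples of $m$. The upper bound counts real numbers and the lower bound counts bits; we have not analyzed rounding errors.

## 7 Matrices fixed in advance

If the matrices do not react to the iterates, a single column suffices. Iteration (1.2) then becomes Oja's rule [18] with a random complex stepsize.

**Corollary 7.1** *Let $h_1,\dots,h_T$ be real symmetric matrices of norm at most 1, fixed in advance and revealed one at a time. Suppose $T\ge\log em$, and let $\eta^2:=3\log(em)/(4T)$. Draw $\alpha\in(-\frac\pi2,\frac\pi2)$ with density $\frac2\pi\cos^2\alpha$ and, independently, a uniform unit vector $v^1\in\mathbb C^m$. Set*

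$$x^k:=\operatorname{Re}(v^kv^{k*})/|v^k|^2,\qquad v^{k+1}:=v^k+\eta e^{\mathrm i\alpha}h_kv^k.$$

*Then*

$$\lambda_{\max}\Big(\sum_kh_k\Big)-\mathrm E\sum_k\langle h_k,x^k\rangle\le\tfrac32\sqrt{T\log em}.$$

*Proof* Expanding the square and using $\log(1+s)\le s$ gives

$$\log|v^{k+1}|-\log|v^k|\le\eta\cos\alpha\,\langle h_k,x^k\rangle+\eta^2/2.$$

By (1.3), $\mathrm E\log|u^*v^1|\ge-\frac12\log em$ for any fixed unit vector $u$. Summing over $k$, for each $\alpha$ we obtain

$$\eta\cos\alpha\ \mathrm E\Big[\sum_k\langle h_k,x^k\rangle\,\Big|\,\alpha\Big]\ge\log\|B(\eta e^{\mathrm i\alpha})\|-\tfrac12\log em-\tfrac K2.$$

Integrate against $\frac12\cos\alpha\,d\alpha$ and apply Lemma 2.1. This yields

$$\frac{\pi\eta}4\Big(\lambda-\mathrm E\sum_k\langle h_k,x^k\rangle\Big)\le\frac{2K}3+\frac12\log em=\log em.$$

The conclusion follows from $8/(\pi\sqrt3)<3/2$. □

**Remark 7.2** The matrix $x^k$ is a convex combination of two rank-one matrices, so one may play a random real unit vector with the same expected gain. Each round takes two real products with $h_k$, and the storage is $O(m)$. Hazan, Kale and Warmuth [11] asked whether regret $O(\sqrt{T\log m})$ is attainable with $O(m^2)$ operations per round. Corollary 7.1 answers this for sequences fixed in advance. The methods of [1,7] use about $T^{1/4}$ products with the accumulated matrix per round, and the analysis of real gradient steps in [9] needs distributional assumptions.
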